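# Rational Learning in Recurring Games without Stationarity

Claude

*Autonomous unpublished manuscript*

JEL: C72, C73, D83

Keywords: rational learning, recurring games, stationarity, information dimension, conjectural equilibrium, correlated equilibrium.

**Abstract**

Models of rational learning in large, randomly matched populations usually assume that aggregate play is stationary. This paper drops that assumption. The agents play a finite game with private signals, know the true law of motion of aggregate play, and are uncertain only about a finite-dimensional initial state. Rational learning is guaranteed to approach Conjectural equilibrium in every such game, in expected time average, if and only if the prior has information dimension zero. A prior with a density is therefore not enough, even when beliefs are consistent.

What survives is correlated equilibrium. When the agents see noisy samples of their opponents, the limit points of the frequencies of play are correlated equilibria. Conversely, suppose that each player has at least two strategies and that some strict correlated equilibrium uses all of them. Then every correlated equilibrium can be approximately sustained forever, for every large enough sample size and a suitable singular prior. With suitably designed signals, any strict correlated equilibrium of any finite game can be approximately sustained under any given prior with a positive Lipschitz density. These negative results show that such learning processes exist, not that every process behaves in this way.

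> "It may happen that small differences in the initial conditions produce very great ones in the final phenomena."
> Henri Poincaré, *Science and Method*, Book I, Ch. 4.

## 1 Introduction

### 1.1 Background

Must a society of Bayesian agents settle down, if its members understand exactly how it works and lack only the value of a few parameters? If it need not, what does rationality still predict?

Gilli [9] identifies two obstacles to a theory of rational learning in recurring games. Learning changes aggregate behavior, so the environment is not stationary. Moreover, the agents need a correct theory of that environment. He deals with both obstacles by assuming that the society is in a steady state and knows it, and obtains convergence to Conjectural equilibria of the stage game. He argues that some intertemporal restriction of this kind is indispensable, and that consistency of beliefs is the relevant notion of learning.

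His argument for the first claim is that an unrestricted environment has one unknown for each observation. It leaves the central case open. Agents with a correct theory do not face an unrestricted environment, since the whole path of play is a known function of the initial state. They have finitely many unknowns and infinitely many observations. This paper asks whether that is enough.

### 1.2 Outline

The difficulty is that a population can amplify information. Each agent reacts to a sample of the others, so aggregate play tomorrow can be more sensitive to the initial state than aggregate play today. The agents may learn at a steady rate forever while play comes to depend on details they have not yet learned. There are three conclusions.

1. **The dimension of the prior is the exact substitute for stationarity.** The expected average gap from Conjectural equilibrium is bounded in terms of the information dimension of the prior, for any finite game and any discount factors below one (theorem 1). Dimension zero gives convergence. For every prior of positive dimension, convergence fails for some rational learning process in some two-player game, although beliefs are consistent (theorem 2).

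2. **Without a restriction on the prior, the prediction is correlated equilibrium.** Suppose that the agents see large noisy samples of their opponents. In the elementary games of Myerson [20], with at least two strategies per player, the long-run outcomes of rational learning approximate exactly the correlated equilibria (proposition 1, theorem 3 and corollary 2). There is no mediator. The only aggregate uncertainty concerns the initial frequencies of play, on which the prior is singular.

3. **The failure can be robust.** With suitably designed signals, it occurs under a uniform prior and with strict incentives at every history that can arise (theorem 4).

### 1.3 Related literature

Steady-state learning goes back to Fudenberg and Levine [8]. Fudenberg and He [7] have recently proved convergence to Nash equilibrium, for a broad class of priors, at arbitrary relative rates of patience and lifetime. These papers, like [9], assume stationarity. Jackson and Kalai [14] and Kalai and Shmaya [17] do not, but their agents learn from public observations. Shmaya and Ziliotto [23] allow private signals, with an exogenous law. Here signals are both private and endogenous.

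Theorem 1 plays the part that absolute continuity plays in Kalai and Lehrer [16], and also covers some nonatomic priors. Its proof combines entropy bounds on prediction errors (see Gossner and Tomala [11]) with the vanishing value of experimentation (Aghion et al. [1]). The link between entropy, dimension and expansion is familiar from dynamical systems (Young [25]).

Nyarko [21] shows that Bayesian learning leads to correlated equilibria (Aumann [2]), and proposition 1 is an easy version of his conclusion. The new part is the converse. It would be immediate if each agent were born with an infinite list of recommendations, but here each is born with one finite signal. Lehrer [19] obtains correlation from imperfect monitoring between fixed partners. Here partners never meet again, and their histories are independent given the initial state.

Foster and Young [6] show that rational players with privately known payoffs may be unable to predict each other. Their result covers all rational behavior in the games concerned, whereas the negative results below construct particular processes. On the other hand, payoffs here are commonly known, and play can avoid a unique and strict Nash equilibrium forever. Hommes and Sorger [13] obtain self-fulfilling chaos with linear forecasting rules, rather than with correct Bayesian inference.

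The constructions borrow the horseshoe of Smale [24], distortion estimates for expanding maps (Krzyżewski and Szlenk [18]), and the idea of distributing recommendations in secret pieces (compare Bárány [3]).

Section 2 gives an example and section 3 the model. Section 4 characterizes the priors that guarantee convergence. Sections 5 and 6 concern correlated equilibria, and section 7 concludes. Proofs are in the appendices.

## 2 An Example

The following game is due to Kajii and Morris [15]. Three players sit in a circle and choose $H$, $T$ or $O$. A player's payoff depends on her own choice (row) and on that of her predecessor (column).

| | $H$ | $T$ | $O$ |
|---|---|---|---|
| $H$ | $-4$ | $4$ | $0$ |
| $T$ | $4$ | $-4$ | $0$ |
| $O$ | $1$ | $1$ | $1$ |

A player uses one side of the coin only if her predecessor favors the other side, and then she never uses that other side herself. This cannot hold around a circle of three. Hence $(O,O,O)$ is the unique Nash equilibrium, and it is strict. When signals identify the opponents' behavior, it is also the unique Conjectural equilibrium.

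Let $q$ be uniform on the six nonconstant profiles in $\{H,T\}^3$. Following the recommendation yields $4/3$, so $q$ is a strict correlated equilibrium.

Now assign a population to each role, and let every agent see $k$ noisy reports on each other population in every period. By theorem 3, for large $k$ there are a prior on the initial frequencies and a rational learning process in which, at every date, almost nobody plays $O$. The long-run frequencies of play are close to $q$.

To see the mechanism, suppose that almost all members of a population make the same choice. The size of the dissenting minority can carry a message to those who sample it. If that size lies near the boundary between two messages, a small fraction of the readers misread it. They are the next dissenting minority, and their number is very sensitive to the distance from the boundary. Thus a detail that is too fine to observe today becomes tomorrow's message. The main task is to make the boundary between messages the one that Bayesian agents choose.

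## 3 The Model

### 3.1 The Stage Game

Let $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has a finite strategy set $S_i$ and a payoff function $u_i:S\to[0,1]$, where $S=\times_iS_i$. Write $\Lambda=\times_i\Delta(S_i)$, and $\otimes\lambda$ for the product measure of $\lambda\in\Lambda$. Pure strategies and profiles are identified with point masses. Total variation distance is denoted by $\|\cdot\|$ and the maximum norm by $|\cdot|$.

**Definition 1** *An **Imperfect Monitoring Game** (IMG) with sample size $k$ adds to these data finite signal sets $M_i$ and maps $\eta_i:S_i\times S^k\to\Delta(M_i)$. When aggregate play is $\lambda$, an agent who chooses $s_i$ receives a signal with law*
$$\rho_i(\cdot|s_i,\lambda)=E\,\eta_i(s_i,s^{(1)},\dots,s^{(k)}),$$
*where the $s^{(l)}$ are independent draws from $\otimes\lambda$.*

The games of [9] are the case in which $k=1$ and the signal is a deterministic function of $(s_i,s^{(1)}_{-i})$.

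To measure departures from equilibrium, define
$$\mathrm{gap}_i(s_i,\lambda)=\min_{\beta\in\Delta(\Lambda)}\Big\{\max_{s_i'}\int[u_i(s_i',\lambda'_{-i})-u_i(s_i,\lambda'_{-i})]\,\beta(d\lambda')+\int\|\rho_i(\cdot|s_i,\lambda')-\rho_i(\cdot|s_i,\lambda)\|\,\beta(d\lambda')\Big\}$$
and $\mathrm{gap}(\lambda)=\sum_i\sum_{s_i}\lambda_i(s_i)\,\mathrm{gap}_i(s_i,\lambda)$. This function is continuous and nonnegative.

**Definition 2** *A profile $\lambda$ is a **Heterogeneous Conjectural Equilibrium** if $\mathrm{gap}(\lambda)=0$.*

This is the notion used in [9]: each strategy in use is a best reply to a conjecture that predicts its signals correctly.

### 3.2 The Recurring Game

Each role is filled by a continuum of infinitely lived agents, matched anonymously at dates $t=1,2,\dots$. An initial state $\omega$ is drawn once from a prior $\mu$.

**Assumption 1** *The state lies in a compact subset of $\mathbf R^d$. Each agent starts with a private signal $m^0$ from a finite set. Its law may depend on her role and is Lipschitz in $\omega$.*

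A history is $h^t=(m^0,s^1,m^1,\dots,s^t,m^t)$. A superstrategy $\sigma_i$ maps histories to $\Delta(S_i)$. Given $\sigma$ and $\omega$, aggregate play is defined recursively. The distribution $\lambda_i^t(\omega)$ is the law of the date $t$ choice of an agent in role $i$, and her next signal is drawn from $\rho_i(\cdot|s^t,\lambda^t(\omega))$. There are no aggregate shocks after the draw of $\omega$.

### 3.3 Beliefs and Behavior

Agents in role $i$ discount at $\delta_i\in[0,1)$. Let $\delta=\max_i\delta_i$.

**Definition 3** *A profile $\sigma$ is a **rational learning process** if, after every history of positive probability, each $\sigma_i$ maximizes expected discounted payoff. Beliefs are derived from $\mu$ and from the true maps $\omega\mapsto\lambda^t(\omega)$ generated by $\sigma$.*

The agents therefore use the correct likelihood and experiment optimally. Stationarity is not required.

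Let $[\omega]_m$ be the cube containing $\omega$ in the grid of side $1/m$, and let $H$ denote entropy.

**Definition 4** (Rényi [22]) *The **information dimension** of the prior is*
$$\dim\mu=\limsup_{m\to\infty}\frac{H([\omega]_m)}{\log m}.$$

Purely atomic priors have dimension zero, as do some nonatomic ones. A prior with a density on $[0,1]^d$ has dimension $d$.

## 4 Convergence to Conjectural Equilibria of the Stage Game

Say that a process **converges** if $\frac1T\sum_{t=1}^TE\,\mathrm{gap}(\lambda^t)\to0$. Equivalently, outside a set of dates of density zero, $\lambda^t$ approaches the set of Heterogeneous Conjectural Equilibria in probability.

**Theorem 1** *Under assumption 1, every rational learning process in every IMG satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\,\mathrm{gap}(\lambda^t)\le\frac{n}{1-\delta}\sqrt{2\,\dim\mu\,\log(1+nk)}.$$

PROOF: see appendix A. ♡

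**Theorem 2** *Let $\mu$ be any prior on $[0,1]^d$ with $\dim\mu>0$. There are a two-player IMG, initial signals satisfying assumption 1, and a process that is rational for all discount factors, such that:*

1. *each agent meets one opponent per period and receives a deterministic signal that reveals her payoff;*
2. *each agent's posterior converges almost surely to the point mass at $\omega$;*
3. *the process does not converge.*

PROOF: see appendix A. ♡

**Corollary 1** *A prior on $[0,1]^d$ makes every rational learning process converge, in every IMG and for all initial signals satisfying assumption 1, if and only if it has information dimension zero.*

**Remarks:**

1. Theorem 2 separates consistency from convergence. The agents learn the state, but not fast enough to predict play.
2. If $\lambda^t(\omega)$ does not depend on $t$, the initial signal and the counts of strategy and signal pairs form a sufficient statistic. An agent then acquires only $O(\log T)$ information in $T$ periods, and the proof of theorem 1 gives convergence for any prior. This is the role of stationarity.
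3. The game in theorem 2 has payoff ties. The next two sections do not rely on them.

## 5 Correlated Equilibria under Noisy Sampling

**Noisy sampling** with parameters $k\ge1$ and $\nu\in(0,1)$ is the following technology. In each period an agent sees $k$ independent reports on each other population $j$. Each report has law
$$\tilde\lambda_j=(1-\nu)\lambda_j+\nu\cdot\mathrm{uniform}(S_j).$$
The state is the play $\lambda^0\in\Lambda$ of a previous generation, and the initial signal is a sample of the same kind from $\lambda^0$. Signals identify the opponents' behavior, so Conjectural and Nash equilibria coincide.

Let $q^T=\frac1T\sum_{t=1}^T\otimes\lambda^t$ be the frequency of strategy profiles up to date $T$.

**Proposition 1** *Under noisy sampling, for every prior and every rational learning process, almost surely all limit points of $q^T$ are correlated equilibria.*

PROOF: see appendix B. ♡

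For a correlated equilibrium $q$, let $S_i^*$ be the set of strategies recommended to $i$ with positive probability. Call $q$ **strict** if each $a\in S_i^*$ is the unique best reply to $q(\cdot|a)$.

**Definition 5** *A strict correlated equilibrium is **nondegenerate** if $|S_i^*|\ge2$ for every $i$ and one of the following holds:*

1. *$S_i^*=S_i$ for every $i$;*
2. *no player has three strategies whose payoff vectors, restricted to $S^*_{-i}$, are collinear.*

The second alternative holds for generic payoffs.

**Theorem 3** *Let $q$ be a nondegenerate strict correlated equilibrium, and fix $\nu\in(0,1)$ and $\varepsilon>0$. There are a constant $C$ and a distribution $q'$ with $\|q'-q\|\le\varepsilon$ such that the following holds. For every sufficiently large $k$, noisy sampling admits a prior $\mu$ and a process, rational for all discount factors, for which:*

1. *the support of $\mu$ has diameter at most $\varepsilon$, and $\dim\mu\le C/\log k$;*
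2. *almost surely $\|\otimes\lambda^t-\alpha^t\|\le\varepsilon$ at every date $t\ge1$, where the pure profiles $\alpha^t(\omega)$ are i.i.d. with law $q'$.*

*In particular, almost surely all limit points of $q^T$ are within $2\varepsilon$ of $q$.*

PROOF: see appendix B. ♡

A game is **elementary** [20] if some strict correlated equilibrium recommends every strategy. Chicken, the Battle of the Sexes and the game of section 2 are examples. In such a game, adding a small weight of that equilibrium to any correlated equilibrium makes it strict. This gives the following characterization.

**Corollary 2** *Consider an elementary game in which each player has at least two strategies, and fix $\nu\in(0,1)$. A distribution $q$ is a correlated equilibrium if and only if, for every $\varepsilon>0$, there are a sample size, a prior and a rational learning process under noisy sampling for which almost surely all limit points of $q^T$ are within $\varepsilon$ of $q$.*

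**Remarks:**

1. Neither large samples nor small initial uncertainty restore Nash equilibrium uniformly over priors.
2. In the example of section 2, with payoffs rescaled to $[0,1]$, the average gap stays bounded away from zero while $\dim\mu=O(1/\log k)$. Thus the logarithm in theorem 1 cannot be replaced by a function of smaller order in $k$.

## 6 Smooth Priors and Strict Incentives

Theorem 3 takes the monitoring as given and constructs the prior. The next result does the reverse. Each agent observes the strategies used in her own match and one **poll**, that is, a noisy statistic of a finite sample of current play.

**Theorem 4** *Let $q$ be a strict correlated equilibrium of a finite game, let $\varepsilon>0$, and let $\mu$ have a positive Lipschitz density on $[0,1]^d$. There are an initial signal and a time-invariant poll, both with values in the agent's own strategy set, with the following properties.*

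1. *Playing the latest value received is a rational learning process for all discount factors. This choice is strictly optimal after every history of positive probability.*
2. *Almost surely all limit points of $q^T$ are within $\varepsilon$ of $q$.*

*The same process remains rational for all sufficiently close payoffs.*

PROOF: see appendix C. ♡

**Remark:** the agents need only one period of memory, but they would behave in the same way using their entire histories. The proof also applies to overlapping generations with any lifetime, provided that newborn agents receive one poll.

## 7 Concluding Remarks

Gilli's insistence on an intertemporal restriction is justified, and for a stronger reason than a shortage of observations. A correct theory, a single unknown parameter and consistent beliefs can all be present without convergence. Among restrictions on the prior alone, dimension zero is exactly what is needed. Without such a restriction, rational learning from noisy samples is a foundation for correlated equilibrium rather than for Nash or Conjectural equilibrium.

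Two limits should be kept in mind. First, repeating a fixed Nash equilibrium is always a rational learning process in this model. The results show that rationality does not force convergence, not that it prevents it. Second, theorem 3 uses a constructed prior and theorem 4 uses constructed signals. Which correlated equilibria can arise under noisy sampling with a smooth prior remains open.

## A Convergence to Conjectural Equilibria of the Stage Game

Mutual information is denoted by $I$. The chain rule and the inequalities of Pinsker and Fano are used in their standard forms [4].

**PROOF OF THEOREM 1.** *Step 1: information.* Fix two states. Let $\Delta_t$ be the largest, over roles, of the total variation distances between the two laws of $h^t$. The two values of each $\lambda_j^{t+1}$ are then within $\Delta_t$. Coupling the histories and the $nk$ new draws gives $\Delta_{t+1}\le(1+nk)\Delta_t$. Hence
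$$\Delta_T\le C(1+nk)^T|\omega-\omega'|.$$

Take $m=T(1+nk)^T$. The law of $h^T$ given $\omega$ is within $C/T$ of its law given $[\omega]_m$. The logarithm of the number of histories is $O(T)$, so by Fano's inequality the entropies of these two laws differ by $O(1)$. Therefore $I(\omega;h^T)\le H([\omega]_m)+O(1)$, and
$$\limsup_T\frac1TI(\omega;h^T)\le\dim\mu\,\log(1+nk).\tag{1}$$

*Step 2: prediction.* Fix a role $i$. For a history $h=h^{t-1}$ and a choice $s$, let $P(\cdot|h,s)$ be the predictive law of the next signal, and put
$$\epsilon(h,s)=E\big[\|\rho_i(\cdot|s,\lambda^t)-P(\cdot|h,s)\|\ \big|\ h\big].$$
Given $h$, the agent's choice is independent of $\omega$. The chain rule and the inequalities of Pinsker and Jensen give
$$\frac1T\sum_{t\le T}E\,\epsilon(h^{t-1},s^t)\le\sqrt{I(\omega;h^T)/(2T)}.\tag{2}$$

*Step 3: optimality.* Suppose that $s$ is chosen with positive probability at $h$. The agent could instead play a myopic best reply, draw a fictitious signal from $P(\cdot|h,s)$, and continue as if she had played $s$ and seen that signal. This changes the joint law of the state and the recorded history by $\epsilon(h,s)$ in total variation. It therefore costs at most $\delta\,\epsilon(h,s)/(1-\delta)$ in continuation payoff. By optimality, the myopic loss from $s$ is at most this amount.

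In the definition of $\mathrm{gap}_i$, take $\beta$ to be the posterior law of $\lambda^t$. The first term is the myopic loss. By the triangle inequality, the second has conditional expectation at most $2\epsilon(h,s)$. Thus
$$E\,\mathrm{gap}_i(s^t,\lambda^t)\le\frac2{1-\delta}\,E\,\epsilon(h^{t-1},s^t).$$
Given $\omega$, the choice $s^t$ has law $\lambda_i^t$. Summing over roles and using (1) and (2) proves the theorem. ♡

The next lemma shows that finite samples can implement an expanding map of a circle.

Let $Q$ be a product of simplices, and let $\gamma$ be a smooth embedding of $\mathbf R/\mathbf Z$ in its relative interior. Choose a smooth map $\pi$, from a neighborhood of the curve to $\mathbf R/\mathbf Z$, with $\pi\circ\gamma=\mathrm{id}$. Given an integer $K\ge3$, choose a smooth $F:Q\to Q$ that equals $\gamma(K\pi(\cdot))$ near the curve. Such an $F$ is obtained with a cutoff function, since $Q$ is convex.

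Let $F_k(\lambda)=E\,F(\hat\lambda)$, where $\hat\lambda$ is the empirical distribution of $k$ independent draws from each component of $\lambda$. Call a $C^2$ curve $\Gamma$, defined on a compact interval, **$\epsilon$-standard** if $\pi(\Gamma(\theta))=\theta \bmod 1$ and $\Gamma$ is within $\epsilon$ of $\gamma$ in $C^2$.

**Lemma 1** *Fix a sufficiently small $\epsilon>0$. For all large $k$ and every $\epsilon$-standard $\Gamma$,*
$$F_k\circ\Gamma=\Gamma^+\circ g,$$
*where $\Gamma^+$ is $\epsilon$-standard and $g$ is within $\epsilon$ of $\theta\mapsto K\theta$ in $C^2$. Similarly, if $\hat x$ is the mean of $k$ Bernoulli draws with parameter $x$, then $E\,\gamma(\hat x/4)=\Gamma^+(g(x))$, with $\Gamma^+$ $\epsilon$-standard and $g$ within $\epsilon$ of $x\mapsto x/4$ in $C^2$.*

PROOF: $F_k$ is the Bernstein polynomial of $F$. Its first and second derivatives are expectations of rescaled finite differences of $F$ at empirical distributions, so $F_k\to F$ in $C^2$.

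For small $\epsilon$ we have $F(\Gamma(\theta))=\gamma(K\theta)$. Hence $F_k\circ\Gamma\to\gamma(K\,\cdot)$ in $C^2$, uniformly over $\epsilon$-standard curves. Let $g$ be the lift of $\pi\circ F_k\circ\Gamma$ that is close to $K\theta$, and put $\Gamma^+=F_k\circ\Gamma\circ g^{-1}$. Then $g-K\theta$ and $\Gamma^+-\gamma$ tend to zero in $C^2$, uniformly. The same argument proves the second assertion. ♡

**PROOF OF THEOREM 2.** Entropy is subadditive, so some coordinate, say $\omega_1$, has positive dimension. Apply lemma 1 with $Q=\Delta(\{1,2,3\})$, $K=3$ and $\epsilon\le1/10$, and fix a suitable $k$. In this proof $k$ counts periods: the IMG itself has sample size one.

*The game.* A strategy consists of a color in $\{1,2,3\}$ and a forecast $p$ from a finite grid in $Q$. Every point of $Q$ is within Euclidean distance $\zeta$ of the grid. A player observes only her opponent's color $c$ and receives $1-\frac12|p-c|_2^2$. Her initial signal consists of $d$ coins with biases $\omega_1,\dots,\omega_d$.

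*The process.* Divide time into rounds $l=0,1,\dots$. Each round has $k$ working dates, followed by $d$ dates on which the agents use their colors to report their $d$ coins. On working dates, colors are chosen as follows.

- In round $0$, each agent reports her first coin.
- In round $1$, she draws from $\gamma(\hat x/4)$, where $\hat x$ is the frequency of heads she saw on the working dates of round $0$.
- In later rounds, she draws from $F$ applied to the empirical distribution she saw on the working dates of the preceding round.

Forecasts are myopically optimal functions of past signals. Colors do not affect an agent's payoff, and no choice affects her information, so the process is rational. The coin reports give a strongly consistent estimator of $\omega$. Part 2 follows by martingale convergence.

By lemma 1, the distribution of colors on the working dates of round $l\ge1$ is $y_l=\Gamma_l(\theta_l)$, with $\Gamma_l$ $\epsilon$-standard. Here $\theta_1=g_1(\omega_1)$ with $g_1'\in[0.15,0.35]$, and $\theta_{l+1}=g_{l+1}(\theta_l)$ with $g_{l+1}'\in[2,4]$. These objects, and the constants $C$ below, do not depend on $\zeta$.

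*Nonconvergence.* Suppose that the process converges. The average loss relative to a best reply is continuous on $\Lambda$ and vanishes wherever the gap does. By compactness, its expected time average also tends to zero. Summing over the working dates $t$ of rounds $l=1,\dots,L$,
$$\sum_tE|p_t-y_l|_2^2\le k\zeta^2L+o(L).\tag{3}$$

Let $h$ be an agent's signals up to the end of round $L$. Apply the chain rule to $I(\omega;h)$, listing first the initial signal and all coin reports. They have a sufficient statistic with polynomially many values, so they contribute $O(\log L)$. Each remaining color contributes the expected relative entropy of $y_l$ from its conditional mean. All coordinates of $y_l$ are bounded away from zero, so this is at most $C$ times the expected conditional variance of $y_l$. That variance is at most $E|p_t-y_l|_2^2$. Hence
$$I(\omega;h)\le C\zeta^2L+o(L).\tag{4}$$

Let $U$ be an independent uniform point of the circle, and let $X_l$ be the first decimal digit of $\theta_l+U \bmod 1$. Suppose that two states have the same digits $X_1,\dots,X_L$. Then $|\theta_l-\theta_l'|<1/10$ for every $l\le L$. Indeed, by induction the distance is below $1/2$, so it equals the distance on the circle. It follows that $|\omega_1-\omega_1'|\le C2^{-L}$, and therefore
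$$H([\omega_1]_{2^L})\le H(X_1,\dots,X_L|U)+O(1)\le I(\omega;h)+\sum_{l\le L}H(X_l|h,U)+O(1).\tag{5}$$

Extend $\pi$ arbitrarily to $Q$, and let $p$ be the first forecast of round $l$. On the circle, $\pi(p)$ is within $C|p-y_l|_2$ of $\theta_l$. So the first digit of $\pi(p)+U$ differs from $X_l$ with probability at most $C\,E|p-y_l|_2$. Fano's inequality gives
$$H(X_l|h,U)\le C\,(E|p-y_l|_2)^{1/2}.$$

By (3), (4), (5) and Jensen's inequality, $\limsup_LH([\omega_1]_{2^L})/L\le C\sqrt\zeta$. Dyadic grids suffice to compute the dimension, so the left side is positive. This is a contradiction when $\zeta$ is small. ♡

## B Correlated Equilibria under Noisy Sampling

Under noisy sampling an agent's choices do not affect her information. Rationality therefore means playing a myopic best reply after each history.

**PROOF OF PROPOSITION 1.** Fix $a,a'\in S_i$. The noise is an invertible linear map, so there is a bounded function $R$ of the signal with expectation $u_i(a',\lambda_{-i})-u_i(a,\lambda_{-i})$ for every $\lambda$.

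Let $X_t=1\{s^t=a\}R(m^t)$. Optimality gives $E[X_t|h^{t-1}]\le0$. By the strong law for bounded martingale differences, $\limsup_T\frac1T\sum_{t\le T}X_t\le0$ almost surely. Taking expectations given $\omega$ and using Fatou's lemma,
$$\limsup_T\frac1T\sum_{t\le T}\lambda_i^t(a)\,[u_i(a',\lambda^t_{-i})-u_i(a,\lambda^t_{-i})]\le0$$
almost surely. These are the inequalities that define correlated equilibrium. ♡

The rest of this appendix proves theorem 3. Lemma 2 modifies the correlating device. Lemmas 3 to 5 show that any profile in a certain class can transmit any sequence of recommendations. Lemma 6 shows that the class contains best replies, and a fixed point completes the proof.

### B.1 The device

**Lemma 2** *One can assign to each $i$ and $a\in S_i^*$ a partner $a'\in S_i\setminus\{a\}$, and choose a distribution $D$ with full support on $S^*\times\{0,1\}^n$, with the following properties. For $(\mathbf a,\mathbf b)$ drawn from $D$, let $\alpha_i=a_i$ if $b_i=0$ and $\alpha_i=a_i'$ if $b_i=1$. Let $P^b_{i,a}$ be the law of $\alpha_{-i}$ given $(a_i,b_i)=(a,b)$. Then:*

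1. *the law $q'$ of $\alpha$ is within $\varepsilon$ of $q$;*
2. *the expected gain $G^b_{i,a}$ from playing $a'$ instead of $a$ against $P^b_{i,a}$ satisfies $G^0_{i,a}<0<G^1_{i,a}$;*
3. *either $a$ or $a'$ is a best reply to every belief in a neighborhood of the segment $[P^0_{i,a},P^1_{i,a}]$.*

PROOF: let $p^0=q(\cdot|a)$. The beliefs in $\Delta(S^*_{-i})$ to which $a$ is a best reply form a polytope with nonempty interior. It is a proper subset, because another recommended strategy is uniquely optimal somewhere. Choose $p$ in the interior of the simplex and in the relative interior of a facet of this polytope.

Consider the other strategies that tie with $a$ at $p$. Their gains over $a$ vanish on the facet and are negative at $p^0$. On $\Delta(S^*_{-i})$ these gains are therefore positive multiples of one another. In case 1 of definition 5, let $a'$ have the largest multiple. In case 2 there is only one such strategy, and we call it $a'$.

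Take $p^1$ slightly beyond $p$ on the ray from $p^0$. Strategy $a$ is uniquely optimal on $[p^0,p)$, and near $[p,p^1]$ only $a$ and the tying strategies can be optimal. So properties 2 and 3 hold for $(p^0,p^1)$, with a neighborhood in the full simplex $\Delta(S_{-i})$. They survive small changes of the endpoints.

Define $D$ as the following mixture.

- With probability $1-n\zeta-\zeta^2$, draw $\mathbf a$ from $q$ and set $\mathbf b=0$.
- For each $i$, with probability $\zeta$, draw $a_i$ from its marginal under $q$, draw $a_{-i}$ from the corresponding $p^1$, and set only $b_i$ equal to $1$.
- With probability $\zeta^2$, draw $(\mathbf a,\mathbf b)$ uniformly.

As $\zeta\to0$, we have $q'\to q$ and $P^b_{i,a}\to p^b$. ♡

We now split the recommendations into pieces. Draw $(\mathbf a,\mathbf b)$ from $D$, and draw independent fair bits $c_1,\dots,c_n$. Player indices are taken modulo $n$. The **key** of player $i$ is $(a_i,\chi_i)$, where $\chi_i=b_i+c_{i+1}\bmod2$.

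Give the set of keys of $i$ an abelian group structure. Independently for each $i$, draw shares $(r_{j,i})_{j\ne i}$ uniformly, subject to their sum being the key of $i$. Put $r_j=(r_{j,i})_{i\ne j}$.

Call $(r,c)$ a **letter**, and let $\bar D$ be its law. A letter determines $(\mathbf a,\mathbf b)$, and $\bar D$ has full support. The list $r_{-i}$ contains all shares of the key of $i$ and misses one share of every other key. Hence, if $r_{-i}$ yields the key $(a,\chi)$,
$$\bar D(\mathbf a,\mathbf b,r_{-i},c_{-i})=\text{const}\cdot D(\mathbf a,\mathbf b)\,1\{a_i=a,\ b_i+c_{i+1}\equiv\chi\}.\tag{6}$$

### B.2 The code

From now on $D$ is fixed and $k\to\infty$. All estimates are uniform over dates, histories, states and the superstrategies considered. The symbol $\tilde O$ hides powers of $\log k$, and $\asymp$ denotes equality up to bounded positive factors. Define $f$ and $z>0$ by
$$f=(\log k)^{-3}=e^{-z^2/8}.$$
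Then $z\to\infty$ and $z=O(\sqrt{\log\log k})$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For each $(i,a,b)$ put
$$\kappa=\log\frac{D(a_i=a,b_i=0)\,|G^0_{i,a}|}{D(a_i=a,b_i=1)\,G^1_{i,a}},\qquad\tau=\frac\kappa z-\Big(b-\frac12\Big)z,\qquad x^*=1-\Phi(\tau).$$
The normal tail estimate gives
$$\varphi(\tau)\asymp f,\qquad|x^*-b|\asymp f/z.\tag{7}$$

For each population $j$ we choose points and sets in $\Delta(S_j)$ at three scales.

**Base points.** For each $a\in S_j^*$, bit $b$ and sign $e=\pm1$, take the point of the edge $[a,a']$ that gives $a'$ the weight $x^*+e\,\varphi(\tau)\,\ell$. The numbers $\ell\in[f/3,2f/3]$ are chosen one at a time so that distinct base points are at least $f^2/C$ apart.

**Centers.** For each base point and each value of $r_j$, take a point $x$ on the same edge, within $O(k^{-1/3})$ of the base point. Distinct centers are taken at least $k^{-1/3}$ apart.

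**Windows.** For a center $x$ on $[a,a']$, let $\xi$ be the positive multiple of the vector $a'-a$ such that $\sum_s(1-\nu)^2\xi(s)^2/\tilde x(s)=1$. Then $|\xi|\asymp1$. Every $\lambda_j$ can be written uniquely as
$$\lambda_j=x+k^{-1/2}y\,\xi+\sum_{s\notin\{a,a'\}}\lambda_j(s)(s-a).$$
For a bit $c_j$, define the **offset** $v_j=y-(c_j-\frac12)z$. The window of $(x,c_j)$ is the set where $|v_j|\le f$ and $\lambda_j(s)\le k^{-3}$ for all $s\notin\{a,a'\}$. For large $k$ the windows are disjoint compact convex sets.

A **block** is a triple $B=(\mathbf a,\mathbf b,\mathbf e)$, with $\mathbf e\in\{\pm1\}^n$. It selects a base point for each population. A block and a letter together select a window for each population.

A **word** is a sequence $W^t=(B^0,L^0,\dots,B^t,L^t)$ of blocks and letters. The block $B^0$ is fixed once and for all. The pair $(\mathbf a,\mathbf b)$ in each later block must be the one determined by the preceding letter.

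A sample of $k$ reports on $j$ is **near** the center $x$ if its empirical distribution is within $k^{-1/2}\log k$ of $\tilde x$. Its score at $x$ is
$$Y_j=k^{-1/2}\sum_{\text{reports }s}(1-\nu)\xi(s)/\tilde x(s).$$
For a sample near $x$ we have $Y_j=O(\log k)$. On either window of $x$, Taylor's formula shows that its log likelihood is
$$\text{const}+yY_j-y^2/2+\tilde O(k^{-1/2}).\tag{8}$$

A history of role $i$ ending at date $t$ is **regular** if there is a word such that all her samples of dates $t-1$ and $t$ are near the corresponding centers. If $t=0$, only date $0$ is used. The last samples then identify $r_{-i}$, and hence a key $(a,\chi)$. Put $Z=(-1)^\chi Y_{i+1}$, using the last sample.

Let $\Sigma$ be the set of profiles of superstrategies that depend only on samples and satisfy the following conditions at every regular history:

- only $a$ and $a'$ are used;
- $a'$ is used with probability one if $zZ>\kappa+f$;
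- $a$ is used with probability one if $zZ<\kappa-f$.

There is no restriction at other histories. The set $\Sigma$ is a countable product of simplices, so it is compact and convex.

### B.3 The dynamics

Fix $\sigma\in\Sigma$. Let $\Omega(W^t)$ be the compact set of states $\omega=\lambda^0$ that lie on the edges selected by $B^0$ and whose paths $\lambda^0,\dots,\lambda^t$ lie in the windows selected by $W^t$. A **block cell of date $t$** is a union of such sets over the last letter $L^t$, with the rest of the word fixed.

On $\Omega(W^t)$, let $(a_i,b_i,\chi_i)$ be determined by $L^t$. Put $\varsigma_i=(-1)^{\chi_i}$ and
$$X_i=\varsigma_i\,\frac{\lambda_i^{t+1}(a_i')-x_i^*}{\varphi(\tau_i)}.$$
For two states in $\Omega(W^t)$, write $\Delta$ for differences between them. Let $O_t$ be the largest difference between their off-edge coordinates at date $t$, and put $\Theta^2=k\sum_{t'\le t}|\Delta\lambda^{t'}|^2$.

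**Lemma 3** *On $\Omega(W^t)$, for every $i$ and every $s\notin\{a_i,a_i'\}$,*
$$X_i=v^t_{i+1}+o(f),\qquad\lambda_i^{t+1}(s)\le k^{-10},\tag{9}$$
$$|\Delta X_i-\Delta v^t_{i+1}|\le o(1)\,\Theta+k^2O_t,\qquad|\Delta\lambda_i^{t+1}(s)|\le k^{-4}\Theta.\tag{10}$$

PROOF: omit the index $i$ and write $v=v^t_{i+1}$. Compute $Z$ with the true center and key. Compare $\sigma_i$ with the threshold rule that plays $a'$ if $Z>\kappa/z$ and $a$ otherwise. Let $\Psi$ be the probability that this rule plays $a'$.

The score $Y_{i+1}$ is a normalized sum of bounded i.i.d. variables, with mean $y+O(k^{-5/2})$ and variance $1+\tilde O(k^{-1/2})$. Moreover $\varsigma y=(b-\frac12)z+\varsigma v$. By the Berry–Esseen theorem [5], the distribution function of $V=\varsigma(Y_{i+1}-y)$ is uniformly within $\tilde O(k^{-1/2})$ of $\Phi$. Thus
$$\Psi=1-\Phi(\tau-\varsigma v)+\tilde O(k^{-1/2})=x^*+\varsigma\varphi(\tau)v+o(f^2).$$

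The derivative of the log likelihood in $y$ differs from $Y_{i+1}-y$ by $\tilde O(k^{-1/2})$ in $L^2$. Hence
$$\frac{\partial\Psi}{\partial y}=\varsigma E\big[V\,1\{V>\tau-\varsigma v\}\big]+\tilde O(k^{-1/2})=\varsigma\varphi(\tau-\varsigma v)+\tilde O(k^{-1/2})=\varsigma\varphi(\tau)(1+o(1)).$$
The second equality follows by integrating the tail of $V$, using Berry–Esseen up to $\log k$ and Hoeffding's inequality [12] beyond. The third uses $zf\to0$. A change in the off-edge coordinates changes $\Psi$ by at most $CkO_t$, by coupling the reports.

Let $E_0$ be the event that some sample of the last two dates is not near its true center. By Hoeffding's inequality its probability is at most $k^{-10}$. Off $E_0$, the superstrategy $\sigma_i$ uses only $a$ and $a'$. It agrees with the threshold rule off the event
$$E_1=E_0\cup\{|Z-\kappa/z|\le f/z\}.$$
By Berry–Esseen and (7), $E_1$ has probability $O(f^2/z)$. Dividing by $\varphi(\tau)\asymp f$ proves (9).

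Let $P$ and $P'$ be the laws of all the samples in the two states. If $|\psi|\le1_E$ for an event $E$, the Cauchy–Schwarz inequality gives
$$|E_P\psi-E_{P'}\psi|\le\big(\sqrt{P(E)}+\sqrt{P'(E)}\big)\,\big|\sqrt P-\sqrt{P'}\big|_2.$$
The last factor is at most $C\Theta$. Indeed, squared Hellinger distance is subadditive over independent reports, and every report has probability at least $\nu/|S_j|$.

Apply this inequality with $E_1$ to the difference between $\sigma_i$ and the threshold rule. The resulting contribution to $\Delta X_i$ is $O(\Theta/\sqrt z)$. Apply it with $E_0$ to the probability of playing $s$. Together with the derivative of $\Psi$ and the bound $|\Delta v|\le C\Theta$, these estimates give (10). ♡

**Lemma 4** *For large $k$, every $\sigma\in\Sigma$ and every word $W^t$:*

1. *the map $\omega\mapsto v^t$ is a bijection from $\Omega(W^t)$ onto $[-f,f]^n$;*
2. *any two states in $\Omega(W^t)$ satisfy*
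$$|\Delta\lambda^t|\le Ck^{-1/2}|\Delta v^t|,\qquad O_t\le k^{-3}|\Delta v^t|,\qquad|\Delta v^{t-1}|\le\frac{C}{f\sqrt k}|\Delta v^t|\quad(t\ge1);$$
3. *on the block cell that extends $W^t$ with signs $\mathbf e$, the offset $v^t$ varies by $\tilde O(k^{-1/3})$, and $\varsigma_ie_iv^t_{i+1}\ge f/4$ for all $i$.*

PROOF: parts 1 and 2 are immediate at $t=0$. Suppose that they hold up to $t$. Summing a geometric series gives $\Theta\le C'|\Delta v^t|$. By lemma 3,
$$X=\Pi v^t+R(v^t)\quad\text{on }[-f,f]^n,$$
where $\Pi$ is the cyclic shift of coordinates, $|R|=o(f)$, and $R$ has Lipschitz constant $o(1)$.

Any choice of block, letter and offsets at date $t+1$ prescribes a value $\bar X$ of $X$, with
$$\bar X_i=\varsigma_ie_i\ell_i+\tilde O(k^{-1/3}).$$
In particular $|\bar X|\le3f/4$. So $v\mapsto\Pi^{-1}(\bar X-R(v))$ is a contraction of $[-f,f]^n$ into itself, and exactly one state in $\Omega(W^t)$ attains $\bar X$. By (9), that state also meets the off-edge constraints at date $t+1$. This proves part 1 at $t+1$. The same two displays give part 3 at $t$.

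For two states in $\Omega(W^{t+1})$,
$$|\Delta v^{t+1}|\asymp f\sqrt k\,|\Delta X|\ge\tfrac12f\sqrt k\,|\Delta v^t|.$$
By (10), $O_{t+1}\le C'k^{-4}|\Delta v^t|\le k^{-3}|\Delta v^{t+1}|$. The bound on $|\Delta\lambda^{t+1}|$ then follows from the window coordinates. The constants in part 2 come only from $|\xi|\asymp1$ and (7), so they do not grow with $t$. ♡

It follows that, on a block cell of date $t$,
$$|\Delta\lambda^t|=O(k^{-1/3}),\qquad|\Delta\lambda^{t-1}|=\tilde O(k^{-5/6}),\qquad\sum_{t'\le t-2}|\Delta\lambda^{t'}|=\tilde O(k^{-4/3}).\tag{11}$$

### B.4 Priors and best replies

Let $\mathcal M(\sigma)$ be the set of priors under which, for every $t$, the sets $\Omega(W^t)$ have total mass one and:

(a) given any block cell of date $t$, the letter $L^t$ has law $\bar D$;

(b) given $\Omega(W^t)$, each sign vector in $B^{t+1}$ has probability at least $2^{-n}/5$;

(c) $|E[v^t\,|\,\Omega(W^t)]|\le f^2$.

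Condition (c) prevents the offsets from moving the agents' optimal thresholds to first order.

**Lemma 5** *For large $k$, the correspondence $\mathcal M$ has nonempty convex values and a closed graph.*

PROOF: fix $W^t$. For each $\mathbf e$, pick a value $v(\mathbf e)$ of $v^t$ on the corresponding block cell of date $t+1$. By part 3 of lemma 4 there is one such point in each orthant, and all its coordinates have absolute value at least $f/4$. So the convex hull of these points contains $[-f/4,f/4]^n$.

Let $\bar v$ be their average. Then $-\bar v/4$ lies in the hull, and $0=\frac15\bar v+\frac45(-\bar v/4)$. Thus there are probabilities on the sign vectors, each at least $2^{-n}/5$, under which $v(\mathbf e)$ has mean zero.

Draw an infinite word, using these probabilities for the signs and $\bar D$ for the letters. By lemma 4 its sets $\Omega(W^t)$ are nested, nonempty and compact, and their diameters tend to zero uniformly. They determine a single state, which depends continuously on the word. The law of this state satisfies (a) and (b). It satisfies (c) because $\tilde O(k^{-1/3})\le f^2$ for large $k$.

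After multiplying by the probabilities of the conditioning events, (a) to (c) are linear equalities and weak inequalities in the prior. This gives convexity.

Finally, $(\lambda^0,\dots,\lambda^t)$ is jointly continuous in $(\sigma,\omega)$. So its law is weakly continuous in $(\sigma,\mu)$. The constraints concern masses and integrals of continuous functions over finitely many disjoint closed sets that carry the whole mass. They therefore pass to limits. ♡

**Lemma 6** *Let $k$ be large, $\sigma\in\Sigma$ and $\mu\in\mathcal M(\sigma)$. At every history some best reply satisfies the restrictions that define $\Sigma$.*

PROOF: only regular histories need attention. Fix one for role $i$, ending at date $t$, together with a reference word that witnesses regularity. The likelihood of a sample with empirical distribution $\hat m$ is proportional to $\exp(-k\,\mathrm{KL}(\hat m\|\tilde\lambda_j))$, and
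$$\mathrm{KL}(\hat m\|\tilde\lambda_j)\asymp|\hat m-\tilde\lambda_j|^2.$$

*Step 1: the agent identifies the last two base points.* Let $A$ be the event that the blocks of dates $t-1$ and $t$ are those of the reference word. By (a), (b) and the full support of $D$, the event $A$ has probability at least $1/C$ given any block cell of date $t-2$. If $t\le1$, the same bound holds unconditionally.

By (11), the likelihood of the samples up to $t-2$ varies on such a cell by a factor of at most $\exp(O(k^{2/3}))$, whatever those samples are. Given them, $A$ therefore has probability at least $\exp(-O(k^{2/3}))$.

On $A$, the last two dates contribute a likelihood factor of at least $\exp(-O(k^{1/3}))$. If instead some population $j\ne i$ has a base point different from the reference one at either date, the factor is at most $\exp(-kf^4/C)$. Such states thus have posterior probability at most $\exp(-k^{0.9})$.

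*Step 2: the past says almost nothing about the current letter.* Condition on a block cell of date $t$ in which the populations $j\ne i$ have the reference base points at dates $t-1$ and $t$.

The samples of date $t-1$ are within $O(k^{-1/3})$ of $\tilde\lambda_j^{t-1}$. So their log likelihood has gradient $O(k^{2/3})$ along the simplex, and by (11) it varies on the cell by $\tilde O(k^{-1/6})$. The log likelihood of all earlier samples varies by $k\cdot\tilde O(k^{-4/3})$. Hence the likelihood of everything before date $t$ is constant on the cell, up to a factor $1+\tilde O(k^{-1/6})$.

*Step 3: the current samples.* Within the cell, letters with the wrong $r_{-i}$ have a likelihood factor of at most $\exp(-k^{1/3}/C)$. The other letters have a factor of at least $\exp(-O(\log^2k))$. So the former have posterior probability at most $\exp(-k^{1/4})$.

For the latter, (8) shows that the likelihood is proportional, up to a factor $1+\tilde O(k^{-1/2})$, to
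$$\prod_{j\ne i}e^{(c_j-\frac12)zY_j}\cdot\exp\Big(\sum_{j\ne i}\big[v_j\big(Y_j-(c_j-\tfrac12)z\big)-v_j^2/2\big]\Big).$$
The last exponent is $O(f\log k)$. By (c), the prior mean of the last factor given the word is $1+O(f^2\log^2k)=1+O(f/z)$.

Now use (a) and (6), and sum over the bits $c_j$ with $j\ne i,i+1$. Apart from the negligible letters, the posterior of $(\mathbf a,\mathbf b)$ is proportional to
$$D(\mathbf a,\mathbf b)\,1\{a_i=a\}\,e^{(b_i-\frac12)zZ}\,\big(1+O(f/z)\big).$$

*Step 4: the best reply.* By (7) and (9), each $\lambda_j^{t+1}$ is within $O(f/z)$ of the strategy $\alpha_j$ determined by $L^t$. Given the cell, and up to an error $\exp(-k^{1/4})$, the agent's forecast is therefore $w_0\hat P^0+w_1\hat P^1$. Here $\hat P^b$ is within $O(f/z)$ of $P^b_{i,a}$, and $w_b$ is the posterior weight of $b_i=b$. This forecast is within $o(1)$ of the segment in lemma 2.

Let $\hat G^b$ be the gain from playing $a'$ instead of $a$ against $\hat P^b$. By the definition of $\kappa$,
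$$\frac{w_1\hat G^1}{w_0|\hat G^0|}=\exp\big(zZ-\kappa+O(f/z)\big).$$
Suppose that $|zZ-\kappa|>f$. Since $z\to\infty$, the expected gain $w_0\hat G^0+w_1\hat G^1$ has the sign of $zZ-\kappa$, and its absolute value is at least $f/C$.

Both conclusions survive averaging over the cells and adding the negligible events of steps 1 and 3. Part 3 of lemma 2 completes the proof. ♡

**PROOF OF THEOREM 3.** Map $(\sigma,\mu)\in\Sigma\times\Delta(\Lambda)$ to the set of pairs $(\sigma',\mu')$ such that $\mu'\in\mathcal M(\sigma)$ and, at every history, $\sigma'$ maximizes the current expected payoff under $(\sigma,\mu)$ *among the choices allowed by $\Sigma$*.

Every finite sequence of samples has positive probability, and the conditional payoffs are continuous in $(\sigma,\mu)$. With lemma 5, this shows that the correspondence has nonempty convex values and a closed graph. Its domain is a compact convex subset of a locally convex space, so it has a fixed point [10]. At the fixed point $\mu\in\mathcal M(\sigma)$. By lemma 6 the constrained best replies are then unconstrained best replies, and $\sigma$ is a rational learning process.

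By (a) the letters are i.i.d. Let $\alpha^{t+1}$ be the profile determined by $L^t$. It has law $q'$, and (7) and (9) give $\|\otimes\lambda^{t+1}-\alpha^{t+1}\|=O(f/z)$. This proves part 2. The assertion on $q^T$ follows from the strong law of large numbers.

The support of $\mu$ lies in the block cell of date $0$, which has diameter $O(k^{-1/3})$. There are at most $A_0^{t+1}$ words $W^t$, with $A_0$ independent of $k$. By lemma 4, each $\Omega(W^t)$ has diameter at most $k^{-t/3}$. Hence $\dim\mu\le3\log A_0/\log k$. ♡

## C Smooth Priors and Strict Incentives

**PROOF OF THEOREM 4.** If $q$ is a point mass, constant signals suffice. Otherwise strictness implies that at least two players have several recommended strategies. Then $Q=\times_i\Delta(S_i^*)$ has dimension at least two.

Reduce $\varepsilon$ so that every distribution on $S^*$ within $\varepsilon$ of $q$ is a strict correlated equilibrium recommending all the strategies in each $S_i^*$. By compactness this remains true for all sufficiently close payoffs.

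Choose distinct interior points of $Q$, one close to each vertex, and a smooth simple closed curve through them in the interior of $Q$. Parametrize it so that it spends a fraction of time close to $q(s)$ near each vertex $s$. This gives an embedding $\gamma$ with
$$\Big\|\int_0^1\otimes\gamma(\theta)\,d\theta-q\Big\|<\varepsilon/3.$$
We shall take $K$ large, then $\epsilon$ small, and then $k$ as in lemma 1.

The initial signal of role $i$ has law $\gamma_i(K\omega_1)$. The poll draws a recommendation from $F_i(\hat\lambda)$, where $\hat\lambda$ is the empirical distribution of $k$ fresh draws from each population. Outside $Q$, extend $F$ arbitrarily. Together with the agent's own match, this defines an IMG with sample size $k+1$.

If everybody follows the recommendations, then $\lambda^1=\gamma(K\omega_1)$ and $\lambda^{t+1}=F_k(\lambda^t)$. By lemma 1,
$$\lambda^t=\Gamma_t(\theta_t),\qquad\theta_1=K\omega_1,\qquad\theta_{t+1}=g_t(\theta_t),$$
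where each $\Gamma_t$ is $\epsilon$-standard. The range of $\theta_t$ is an interval of length at least $K$.

Fix an agent. Let $\mathbf s^t\in S^*$ consist of her recommendation for date $t$ and the strategies of her opponents at that date. Given $\omega$, these profiles are independent, with laws $\otimes\lambda^t$. When she chooses at date $t$, she knows $\mathbf s^1,\dots,\mathbf s^{t-1}$ and her own coordinate of $\mathbf s^t$.

Let $p_t$ be the density of $\theta_t$ given $\mathbf s^1,\dots,\mathbf s^{t-1}$, and let $\ell_t$ be the Lipschitz constant of $\log p_t$. Bayes' rule gives
$$p_{t+1}(g_t(\theta))\ \propto\ \frac{p_t(\theta)\cdot(\otimes\Gamma_t(\theta))(\mathbf s^t)}{g_t'(\theta)}.$$
Hence $\ell_1\le C/K$ and $\ell_{t+1}\le(\ell_t+C)/(K-1)$, where $C$ depends only on $\gamma$ and $\mu$. By induction $\ell_t\le C'/K$ after every history. The same bound holds if some observations are missing, as they are for agents with finite lives.

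Cut the range of $\theta_t$ into unit intervals and a shorter remainder. On each unit interval, $p_t$ is constant up to a factor $e^{C'/K}$. On an interval of length $K$ containing the remainder, it is constant up to a factor $e^{C'}$, so the remainder has mass $O(1/K)$. Therefore $\theta_t\bmod1$ is within $O(1/K)$ of the uniform distribution in total variation.

For large $K$ and small $\epsilon$, it follows that the law of $\mathbf s^t$ given $\mathbf s^1,\dots,\mathbf s^{t-1}$ is always within $\varepsilon$ of $q$. This law is a strict correlated equilibrium, so following the recommendation is the unique myopic best reply, also for nearby payoffs. Choices do not affect information, and part 1 follows.

By the strong law for bounded martingale differences, almost surely all limit points of the empirical distribution of $\mathbf s^1,\dots,\mathbf s^T$ are within $\varepsilon$ of $q$. By the strong law applied given $\omega$, that empirical distribution differs from $q^T$ by $o(1)$ almost surely. This proves part 2. ♡
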